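# A VON NEUMANN INEQUALITY FOR SMOOTH PSEUDOSPECTRA, WITH APPLICATION TO GMRES FOR PERTURBED COEFFICIENT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed $\varepsilon$-pseudospectrum of $A$ contains the eigenvalues of every $A+E$ with $\|E\|\le\varepsilon$. Does it also control polynomials in these matrices? Existing pseudospectral bounds pass to a larger level $\delta>\varepsilon$ and pay a factor $\delta/(\delta-\varepsilon)$. We show that GMRES needs no such margin. If the closed $\varepsilon$-pseudospectrum neither contains nor surrounds the origin, the residuals for all these matrices decay at least as fast as the convergence factor of that set predicts, with an explicit constant independent of the dimension and the iteration number. For arbitrary polynomials the answer depends on geometry. The inequality $\|p(A+E)\|\le K\sup_{\sigma_\varepsilon(A)}|p|$ holds with a single constant, for $A$ and all direct sums of copies of $A$, if and only if the outer boundary of the pseudospectrum is $C^1$. Otherwise the constant is infinite, or grows at least like a power of the number of copies. All three behaviors occur for a Hermitian matrix with two eigenvalues.

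**Key words.** GMRES, pseudospectra, spectral sets, von Neumann inequality, perturbation theory

**AMS subject classifications.** 65F10, 47A25, 47A10, 47A55

## 1. Introduction.

Suppose GMRES is applied to $(A+E)x=b$ with zero initial guess, where $A\in\mathbb C^{n\times n}$ is well understood and we know only that $\|E\|\le\varepsilon$. Sifuentes, Embree, and Morgan [22, Thm. 2.3] proved that for every $\delta>\varepsilon$ the $k$th residual $\rho_k$ satisfies

$$
\frac{\|\rho_k\|}{\|b\|}\le\frac{\delta}{\delta-\varepsilon}\,\frac{L_\delta}{2\pi\delta}\,\min_{p\in\mathcal P_k,\ p(0)=1}\ \sup_{z\in\sigma_\delta(A)}|p(z)|. \tag{1.1}
$$

Here $\sigma_\delta(A)$ is the $\delta$-pseudospectrum and $L_\delta$ is the length of its boundary. Their argument bounds $\|p(A+E)\|$ in the same way for every polynomial $p$.

The eigenvalues of $A+E$ never leave the closure of $\sigma_\varepsilon(A)$, yet (1.1) uses a larger set and becomes infinite as $\delta\downarrow\varepsilon$. No estimate of the resolvent norm can prevent this, because $E$ can place an eigenvalue at any point of $\partial\sigma_\varepsilon(A)$. On the other hand, when $A=0$, von Neumann's inequality [25] gives $\|p(E)\|\le\max_{|z|\le\varepsilon}|p(z)|$ with no margin at all. When can one take $\delta=\varepsilon$?

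For GMRES one always can. If the closure of $\sigma_\varepsilon(A)$ neither contains nor surrounds the origin, and $\eta<1$ is its asymptotic convergence factor, then

$$
\frac{\|\rho_k\|}{\|b\|}\le\frac{\|A\|+\varepsilon}{\varepsilon\,(1-\varepsilon\|A^{-1}\|)}\,\eta^{k+1}
$$

(Theorem 2.1). In the remaining case the minimum in (1.1) equals one. The bound requires no convexity, connectedness, or smoothness. Over direct sums of copies of $A$, it is sharp up to a factor independent of $k$.

For general polynomials, smoothness is exactly what matters. Every finite union of disjoint closed $C^{1,\alpha}$ Jordan domains containing $\sigma_\varepsilon(A)$ is a $K$-spectral set for all the matrices $A+E$, with $K$ depending only on that set and $\varepsilon$ (Theorem 3.2). If the outer boundary of $\sigma_\varepsilon(A)$ is not $C^1$, then no single constant serves the pseudospectrum itself for all direct sums of copies of $A$ (Theorem 4.1).

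The analysis of [22] extends Trefethen's bound for unperturbed matrices [24, sect. 26]. Carr, de Sturler, and Embree [6] apply it to low-rank modifications of the identity, again with $\delta>\varepsilon$. Blechta [4] and Güttel and Nyman [13] treat compact and varying perturbations by other means, and need the field of values of the reference matrix to exclude the origin. The field of values is now known to be a 2-spectral set [15, 17], so its closed $\varepsilon$-neighborhood is a 2-spectral set for every $A+E$. That neighborhood is convex, however, and can be far larger than $\sigma_\varepsilon(A)$. Crouzeix and Greenbaum [7] obtain related results for sets with circular holes. When the enclosing set is a single disk, we regard Theorem 3.2 as essentially known: it can be derived from von Neumann's inequality and the common Lyapunov function furnished by stability radius theory [14]. We have not found the endpoint question treated for general pseudospectra.

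Several of our tools are borrowed. The use of Green's functions for Krylov methods is classical [19]. Section 3 follows the pattern of Delyon and Delyon [9] and Crouzeix and Palencia [8], with a different positive kernel. Section 4 uses the defective perturbation of Alam and Bora [1]. Its main counterexample is in the spirit of McIntosh's example for accretive operators [18], and combines Babenko's weighted exponentials [2] with widely separated eigenvalues, as in [3].

Throughout, $\|\cdot\|$ is the 2-norm, $\mathcal P_k$ is the set of polynomials of degree at most $k$, and $\|f\|_\Omega=\sup_\Omega|f|$. We write $z-A$ for $zI-A$ and $s(z)$ for its smallest singular value. Thus $\sigma_\varepsilon(A)=\{s<\varepsilon\}$, a set whose closure is $\{s\le\varepsilon\}$. The direct sum of $m$ copies of $A$ is $I_m\otimes A$; it has the same pseudospectra as $A$.

## 2. GMRES at the level of the perturbation.

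Fix $\varepsilon>0$. We call a compact set $\Omega\supset\sigma_\varepsilon(A)$ an *$\varepsilon$-enclosure* for $A$ if its complement $\mathcal D$ in the Riemann sphere is connected. The smallest one, $\Omega_\varepsilon$, is the closure of $\sigma_\varepsilon(A)$ with its holes filled. We have $s=\varepsilon$ on the *outer boundary* $\Gamma_\varepsilon=\partial\Omega_\varepsilon$, and $\|p\|_{\Omega_\varepsilon}=\|p\|_{\sigma_\varepsilon(A)}$ for polynomials $p$.

An enclosure contains a disk, so $\mathcal D$ has a Green's function $g>0$ with pole at $\infty$. Lindelöf's principle (see, e.g., [20, Chap. 4]) states that if $\phi$ is analytic in $\mathcal D$, $|\phi|\le1$, and $\phi$ vanishes to order at least $j$ at $\infty$, then

$$
|\phi(z)|\le e^{-jg(z)}. \tag{2.1}
$$

Applying this to $\varepsilon y^*(z-A)^{-1}x$ for unit vectors $x$ and $y$ gives

$$
s(z)\ge\varepsilon e^{g(z)}>\varepsilon,\qquad z\in\mathcal D. \tag{2.2}
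$$

### 2.1. A positive block resolvent.

Let $T=A+E$ with $\|E\|\le\varepsilon$, and put $R(z)=(z-T)^{-1}$. Wherever $s(z)\ge\varepsilon$, the matrix

$$
N(z)=\begin{bmatrix}0&\varepsilon(z-A)^{-1}\\ \varepsilon^{-1}E&0\end{bmatrix}
$$

is a contraction. If also $z\notin\sigma(T)$, block inversion gives

$$
F(z):=(I-N(z))^{-1}=\begin{bmatrix}I+R(z)E&\varepsilon R(z)\\ \varepsilon^{-1}\big(E+ER(z)E\big)&I+ER(z)\end{bmatrix}. \tag{2.3}
$$

By (2.2), $F$ is analytic in $\mathcal D$, including at $\infty$. It may be unbounded there, but

$$
P:=F+F^*-I=F^*(I-N^*N)F\succeq0. \tag{2.4}
$$

We use this positivity in place of a bound on $\|R(z)\|$.

### 2.2. Residual bounds.

When $0\notin\Omega$, the asymptotic convergence factor of $\Omega$ is $\eta=e^{-g(0)}$. By (2.2), $\varepsilon\|A^{-1}\|\le\eta<1$.

**THEOREM 2.1.** *Let $\Omega$ be an $\varepsilon$-enclosure for $A$ with $0\notin\Omega$. If $\|E\|\le\varepsilon$, then for every $k\ge0$ the GMRES residual for $(A+E)x=b$ satisfies*

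$$
\|\rho_k\|\le\frac{\|Ab\|+\varepsilon\|b\|}{\varepsilon\,(1-\varepsilon\|A^{-1}\|)}\,\eta^{k+1}. \tag{2.5}
$$

*Proof.* Assume $\rho_k\ne0$. The matrix $T$ is invertible, so we may set $y=\rho_k/\|\rho_k\|$ and $x=Tb/\|Tb\|$. Least squares optimality gives

$$
y^*T^jb=0\quad(1\le j\le k),\qquad y^*b=\|\rho_k\|. \tag{2.6}
$$

Compress $F$ to the $2\times2$ function

$$
f(z)=Q^*F(z)Q,\qquad Q=\begin{bmatrix}y&0\\0&x\end{bmatrix}.
$$

By (2.4), $f+f^*\succeq I$. Hence $f$ is invertible throughout $\mathcal D$, and $S=I-f^{-1}$ satisfies

$$
I-S^*S=f^{-*}(f+f^*-I)f^{-1}\succeq0 .
$$

In particular, the entry $S_{12}=f_{12}/\det f$ is bounded by one. Near $\infty$, (2.6) shows that

$$
f_{12}(z)=\frac{\varepsilon}{\|Tb\|}\sum_{j\ge1}\frac{y^*T^jb}{z^{j}}=O(z^{-k-1}),
$$

while $\det f(\infty)=1$. Therefore (2.1) gives

$$
|f_{12}(0)|\le\eta^{k+1}|\det f(0)|. \tag{2.7}
$$

It remains to evaluate $f(0)$. Put $w=(I+A^{-1}E)^{-1}y$, so that $\|w\|\le(1-\varepsilon\|A^{-1}\|)^{-1}$. Substituting $R(0)=-T^{-1}$ in (2.3) yields

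$$
f(0)=\begin{bmatrix}y^*w&-\varepsilon\|\rho_k\|/\|Tb\|\\ \varepsilon^{-1}x^*Ew&x^*Ab/\|Tb\|\end{bmatrix}.
$$

Thus (2.7) implies $\varepsilon\|\rho_k\|\le\eta^{k+1}\|w\|\,(\|Ab\|+\varepsilon\|\rho_k\|)$. Finally, use $\|\rho_k\|\le\|b\|$ on the right. ∎

For $A=I$ and $\varepsilon<1$ we have $\eta=\varepsilon$, and (2.5) gives the relative residual bound $\varepsilon^k(1+\varepsilon)/(1-\varepsilon)$. Optimizing $\delta$ in (1.1) instead gives $(k+1)(1+1/k)^k\varepsilon^k$ for large $k$, which loses a factor of order $k$.

Since GMRES terminates in $n$ steps, a matching lower bound for all $k$ requires the dimension to grow. The standard argument for normal matrices [12] supplies one.

**COROLLARY 2.2.** *Suppose $0\notin\Omega_\varepsilon$, and let $\eta$ be the convergence factor of $\Omega_\varepsilon$. Let $\omega_k$ be the supremum of $\|\rho_k\|/\|b\|$ over all systems $(I_m\otimes A+E)x=b$ with $m\ge1$ and $\|E\|\le\varepsilon$. Then*

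$$
\eta^k\le\min_{p\in\mathcal P_k,\ p(0)=1}\|p\|_{\sigma_\varepsilon(A)}\le\omega_k\le\frac{(\|A\|+\varepsilon)\,\eta}{\varepsilon\,(1-\varepsilon\|A^{-1}\|)}\,\eta^k .
$$

*Proof.* The first inequality is the Bernstein–Walsh lemma [20], and the last is Theorem 2.1.

For the middle one, let $p_*$ attain the minimum $\mu$. By the characterization of best uniform approximations [21], there are points $z_1,\dots,z_{2k+1}\in\Gamma_\varepsilon$, not necessarily distinct, and weights $t_j\ge0$ summing to one, such that

$$
|p_*(z_j)|=\mu,\qquad \sum_j t_j\,\overline{p_*(z_j)}\,z_j^l=0\quad(1\le l\le k).
$$

Hence $p_*$ also minimizes $\sum_j t_j|p(z_j)|^2$. Choose unit vectors with $(z_j-A)v_j=\varepsilon u_j$, so that $(A+\varepsilon u_jv_j^*)v_j=z_jv_j$. Then $E=\bigoplus_j\varepsilon u_jv_j^*$ and $b=\bigoplus_j t_j^{1/2}v_j$ give $\|b\|=1$ and $\|\rho_k\|=\mu$. ∎

## 3. Polynomial bounds on smooth enclosures.

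Theorem 2.1 exploits the optimality of GMRES. To bound the lag behind the unperturbed iteration, as in [22, Thm. 2.1], we need an estimate for a prescribed polynomial.

In this section $\Omega$ is a finite union of disjoint closed Jordan domains whose positively oriented boundary $\Gamma$ is of class $C^{1,\alpha}$ for some $\alpha\in(0,1)$. Let $\mathcal A(\Omega)$ denote the continuous functions on $\Omega$ that are analytic in its interior. Polynomials are dense in $\mathcal A(\Omega)$ by Mergelyan's theorem.

Harmonic measure at $\infty$ is $d\omega=(2\pi)^{-1}(\partial g/\partial n)\,|dz|$. By Kellogg's theorem its density is continuous and strictly positive [11, Chap. II]. Therefore

$$
\Lambda:=\max_\Gamma\,(\partial g/\partial n)^{-1}<\infty,\qquad \frac{|dz|}{2\pi}\le\Lambda\,d\omega .
$$

For a polynomial $p$ and a point $\zeta$ in the interior of $\Omega$, define

$$
(\mathcal Bp)(\zeta)=\frac1{2\pi i}\int_\Gamma\frac{\overline{p(z)}\,d\bar z}{z-\zeta}.
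$$

**LEMMA 3.1.** *The set $\{\mathcal Bp:\|p\|_\Omega\le1\}$ is a relatively compact subset of $\mathcal A(\Omega)$. If $\Omega$ consists of disks with centers $c_j$ and radii $r_j$, then $\|\mathcal Bp\|_\Omega\le\beta\|p\|_\Omega$, where*

$$
\beta=\max_j\sum_{i\ne j}\frac{r_i^2}{(|c_i-c_j|-r_j)^2}.
$$

*Proof.* Let $\tau$ be the unit tangent, so that $d\bar z=\bar\tau^2dz$. The density $\bar p\,\bar\tau^2$ is Hölder continuous. By the Plemelj formulas [16], $\mathcal Bp\in\mathcal A(\Omega)$, and for $\zeta\in\Gamma$,

$$
(\mathcal Bp)(\zeta)=\tfrac12\overline{p(\zeta)}\,\overline{\tau(\zeta)}^{\,2}+\frac1{2\pi i}\,\mathrm{p.v.}\!\int_\Gamma\frac{\overline{p(z)}\,d\bar z}{z-\zeta},
\qquad
\tfrac12p(\zeta)=\frac1{2\pi i}\,\mathrm{p.v.}\!\int_\Gamma\frac{p(z)\,dz}{z-\zeta}.
$$

Substitute the conjugate of the second identity into the first:

$$
(\mathcal Bp)(\zeta)=\frac1{2\pi i}\int_\Gamma\overline{p(z)}\left(\frac1{z-\zeta}-\frac{\overline{\tau(\zeta)}^{\,2}}{\bar z-\bar\zeta}\right)d\bar z .
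$$

If $t$ is signed arc length from $\zeta$ to a nearby point $z$, then $z-\zeta=t\tau(\zeta)(1+O(|t|^\alpha))$. The leading terms in the kernel cancel, leaving $O(|z-\zeta|^{\alpha-1})$. A weakly singular kernel that is continuous off the diagonal defines a compact operator on $C(\Gamma)$ [16]. The maximum principle now gives the first claim.

On a circle $|z-c|=r$ we have $\overline{p(z)}\,d\bar z=\phi(z)\,dz$, where

$$
\phi(z)=-\frac{r^2}{(z-c)^2}\,\overline{p\big(c+r^2/(\bar z-\bar c)\big)} .
$$

This function is analytic outside the circle and vanishes at $\infty$. Its Cauchy integral is therefore zero inside the circle and $-\phi(\zeta)$ outside. Summing over the circles gives the second claim. ∎

**THEOREM 3.2.** *Let $\Omega$ be a finite union of disjoint closed $C^{1,\alpha}$ Jordan domains. There is a constant $C(\Omega)$, depending only on $\Omega$, such that*

$$
\|p(A+E)\|\le\frac{C(\Omega)}{\varepsilon}\,\|p\|_\Omega \tag{3.1}
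$$

*for all polynomials $p$ and all square matrices $A$, $E$ of any size with $\sigma_\varepsilon(A)\subset\Omega$ and $\|E\|\le\varepsilon$. If $\Omega$ consists of disks and $\beta<1$, one may take $C(\Omega)=\Lambda/(1-\beta)$. For a single disk, one may take $C(\Omega)$ to be its radius.*

*Proof.* By continuity we may assume $\|E\|<\varepsilon$. Then $\sigma(T)$ lies in the interior of $\Omega$. The function $P$ in (2.4) is harmonic in $\mathcal D$, continuous up to $\Gamma$, and positive semidefinite on $\Gamma$. Thus $\int_\Gamma P\,d\omega=P(\infty)$, whose diagonal blocks are identity matrices. For unit vectors $x$ and $y$, the Cauchy–Schwarz inequality gives

$$
\int_\Gamma|y^*P_{12}x|\,d\omega\le\Big(\int_\Gamma y^*P_{11}y\,d\omega\Big)^{1/2}\Big(\int_\Gamma x^*P_{22}x\,d\omega\Big)^{1/2}=1 .
$$

It follows that

$$
\Big\|\frac1{2\pi i}\int_\Gamma p(z)P_{12}(z)\,dz\Big\|\le\Lambda\|p\|_\Omega .
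$$

By (2.3), $P_{12}=\varepsilon R+\varepsilon^{-1}(E^*+E^*R^*E^*)$. Since $\int_\Gamma p\,dz=0$ and

$$
\frac1{2\pi i}\int_\Gamma p(z)R(z)^*\,dz=-\big((\mathcal Bp)(T)\big)^*,
$$

we obtain

$$
\big\|\varepsilon\,p(T)-\varepsilon^{-1}E^*\big((\mathcal Bp)(T)\big)^*E^*\big\|\le\Lambda\|p\|_\Omega .
$$

Hence

$$
\|p(T)\|\le\frac\Lambda\varepsilon\|p\|_\Omega+\|(\mathcal Bp)(T)\|. \tag{3.2}
$$

Let $K_T$ be the norm of the map $h\mapsto h(T)$ on $\mathcal A(\Omega)$. It is finite by Cauchy's formula, and it equals the supremum of $\|p(T)\|$ over polynomials with $\|p\|_\Omega\le1$. For disks, (3.2) gives $K_T\le\Lambda/\varepsilon+\beta K_T$. For a single disk, $\beta=0$ and $\Lambda$ is the radius. This proves the explicit statements.

In general, Lemma 3.1 provides polynomials $q_1,\dots,q_J$, depending only on $\Omega$, such that each $\mathcal Bp$ with $\|p\|_\Omega\le1$ is within $1/2$ of some $q_j$. Fix a circle around $\Omega$ on which $g\ge\log2$. There $s\ge2\varepsilon$ by (2.2), so $\|R\|\le1/\varepsilon$. Cauchy's formula on this circle gives $\|q_j(T)\|\le C_0/\varepsilon$, with $C_0$ depending only on $\Omega$. Now (3.2) yields

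$$
K_T\le\frac{\Lambda+C_0}{\varepsilon}+\frac{K_T}2,
$$

and we may take $C(\Omega)=2(\Lambda+C_0)$. ∎

For $A=0$ and $\Omega=\{|z|\le\varepsilon\}$, (3.1) is von Neumann's inequality. For any disk, its constant is $L/(2\pi\varepsilon)$, where $L$ is the circumference. This is exactly the constant in Trefethen's bound for the unperturbed matrix.

**COROLLARY 3.3.** *Let $r_k=p_k(A)b$ be the GMRES residual for $Ax=b$. Suppose $\Omega$ is as in Theorem 3.2, $\sigma_\delta(A)\subset\Omega$, and $\|E\|\le\varepsilon\le\delta$. Then*

$$
\frac{\|\rho_k\|}{\|b\|}\le\frac{\|r_k\|}{\|b\|}+\frac{2\varepsilon}{\delta+\sqrt{\delta^2-\varepsilon^2}}\;\frac{C(\Omega)}{\delta}\,\|p_k\|_\Omega .
$$

*Proof.* We have $\|\rho_k\|\le\|r_k\|+\|p_k(A+E)-p_k(A)\|\,\|b\|$. For unit vectors $x$ and $y$, put $\phi(t)=y^*p_k(A+t\delta E/\varepsilon)x$. Theorem 3.2 bounds $|\phi|$ on the closed unit disk by $M=C(\Omega)\|p_k\|_\Omega/\delta$. With $a=|\phi(0)|/M$ and $0<t<1$, the Schwarz–Pick lemma gives

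$$
|\phi(t)-\phi(0)|\le M\,\frac{t(1-a^2)}{1-at}\le M\,\frac{2t}{1+\sqrt{1-t^2}} .
$$

The final bound extends to $t=1$ by continuity. Take $t=\varepsilon/\delta$. ∎

The factor $2\varepsilon/(\delta+\sqrt{\delta^2-\varepsilon^2})$ is at most 2, and is smaller than the factor $\varepsilon/(\delta-\varepsilon)$ of [22, Thm. 2.1]. Corollary 3.3 thus improves that bound for all $\delta>\varepsilon$ whenever the enclosure is a disk, as it is in the computations of [22, sect. 3].

## 4. Corners and contact points.

Is smoothness only a requirement of the proof? Let $K_m\in[1,\infty]$ be the least constant such that

$$
\|p(I_m\otimes A+E)\|\le K_m\,\|p\|_{\sigma_\varepsilon(A)}
$$

for all polynomials $p$ and all $E\in\mathbb C^{mn\times mn}$ with $\|E\|\le\varepsilon$. Taking direct sums shows that $K_m$ is nondecreasing in $m$. Its behavior is decided by the sets

$$
W(z)=\{v^*(z-A)v:\ \|v\|=1,\ \|(z-A)v\|=s(z)\}.
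$$

Each $W(z)$ is the field of values of a compression of $z-A$, so it is compact and convex. The graph of $z\mapsto W(z)$ is closed and locally bounded. Expanding $\|(z+h-A)v\|^2$ shows that

$$
s(z+h)^2\le s(z)^2+2\,\mathrm{Re}(\bar hw)+|h|^2,\qquad w\in W(z). \tag{4.1}
$$

Where $s(z)$ is a simple positive singular value, $W(z)$ is the single point $s\nabla s$. One can therefore regard $W(z)$ as the set of outward normals at $z$, and its angular width as the turning angle of a corner.

**THEOREM 4.1.** *Let $A\in\mathbb C^{n\times n}$ and $\varepsilon>0$.*

(a) *For each $m$, the constant $K_m$ is finite if and only if $0\notin W(z)$ for all $z\in\Gamma_\varepsilon$.*

(b) *If for some $z\in\Gamma_\varepsilon$ the set $W(z)$ contains two nonzero numbers whose arguments differ by $\vartheta\in(0,\pi)$, then $K_m\ge c\,m^{\vartheta/\pi}$ for all $m$, with $c>0$ independent of $m$.*

(c) *The following are equivalent:*

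- (i) *$\sup_mK_m<\infty$;*
- (ii) *for each $z\in\Gamma_\varepsilon$, the set $W(z)$ lies in an open ray from the origin;*
- (iii) *$\Gamma_\varepsilon$ is a finite union of disjoint $C^1$ Jordan curves.*

We write $\Omega=\Omega_\varepsilon$ and $\Gamma=\Gamma_\varepsilon$, and use two facts repeatedly.

First, because $\Omega$ has connected complement, every $z_0\in\Gamma$ is a peak point [10, Chap. II]. That is, there is a uniform limit $\psi$ of polynomials on $\Omega$ with $\psi(z_0)=1$ and $|\psi|<1$ on $\Omega\setminus\{z_0\}$.

Second, suppose $0\notin W(z_0)$. By convexity there is a unimodular $\nu$ with $\mathrm{Re}(\bar\nu w)>0$ on $W(z_0)$. For any such $\nu$, there is a $c>0$ such that $\mathrm{Re}(\bar\nu w)\ge c$ for all $w\in W(z)$ and all $z$ in a disk $U$ about $z_0$. We may assume that $U$ has diameter at most $c$. Applying (4.1) at $z+t\nu$ with $h=-t\nu$ gives

$$
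s(z+t\nu)^2\ge s(z)^2+ct\qquad\text{whenever } t\ge0 \text{ and } z,\,z+t\nu\in U. \tag{4.2}
$$

### 4.1. Fixed dimension.

*Proof of Theorem* 4.1(a). Suppose $0\in W(z_0)$ with $z_0\in\Gamma$. Then there are orthogonal unit singular vectors $u$ and $v$ with $(z_0-A)v=\varepsilon u$ and $u^*(z_0-A)=\varepsilon v^*$. Following [1], let $T=A+\varepsilon uv^*$. The matrix $z_0-T=(z_0-A)(I-vv^*)$ has null vector $v$ and range $u^\perp$. Hence $(T-z_0)x=v$ for some $x$.

For any polynomial $q$ with $q(z_0)=1$, the polynomial $p=(z-z_0)q$ then satisfies $p(T)x=v$. But $\|(z-z_0)\psi^j\|_\Omega\to0$ as $j\to\infty$. Taking $q$ close to $\psi^j$ makes $\|p\|_\Omega$ arbitrarily small, so $K_1=\infty$.

Conversely, suppose $0\notin W(z)$ throughout $\Gamma$. By (4.2) and compactness, there are $c_1,t_0>0$ such that each $z'\in\Gamma$ has a direction $\nu$ with $s(z'+t\nu)\ge\varepsilon+c_1t$ for $0\le t\le t_0$. Let $T=I_m\otimes A+E$ with $\|E\|<\varepsilon$. Then

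$$
\|R(z'+t\nu)\|\le\frac1{c_1t},\qquad 0<t\le t_0. \tag{4.3}
$$

We transfer this estimate to a contour inside $\Omega$. Let $\chi$ be the characteristic polynomial of $T$, of degree $d=mn$. Its roots $\lambda_j$ lie in the interior of $\Omega$. Put $\ell_j=\operatorname{dist}(\lambda_j,\Gamma)$, and let $V\subset\Omega$ be the union of the disks $|z-\lambda_j|<\ell_j/2$.

Take $z\in\partial V$, let $z'$ be a nearest point of $\Gamma$, and put $\ell=|z-z'|$. For every $j$,

$$
\ell\le|z-\lambda_j|+\ell_j\le3|z-\lambda_j| .
$$

Fix $\kappa\in(0,1/2]$ with $2\kappa\operatorname{diam}\Omega\le t_0$, and consider the segment $\{z'+t\nu:\kappa\ell\le t\le2\kappa\ell\}$. Its points $\zeta$ satisfy $|\zeta-z|\le2\ell$, and hence $|\chi(\zeta)|\le7^d|\chi(z)|$. By (4.3), the matrix polynomial $\chi R$, which has degree $d-1$, is bounded on the segment by $7^d|\chi(z)|/(c_1\kappa\ell)$.

The point $z$ lies within $2/\kappa$ segment lengths of the segment. The Bernstein–Walsh lemma therefore gives $\|R(z)\|\le C_1^d/\ell$, where $C_1$ depends only on $A$ and $\varepsilon$. On the $j$th circle, which has length $\pi\ell_j$, we have $\ell\ge\ell_j/2$. Cauchy's formula on $\partial V$ thus gives $\|p(T)\|\le d\,C_1^d\|p\|_\Omega$. By continuity this also holds when $\|E\|=\varepsilon$. ∎

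### 4.2. Growth at a corner.

We construct a perturbation whose eigenvalues approach the corner on widely separated scales, and whose eigenvectors form an ill-conditioned basis.

*Proof of Theorem* 4.1(b). Choose $z_0\in\Gamma$ and unit vectors $v_\pm$ such that

$$
\|(z_0-A)v_\pm\|=\varepsilon,\qquad v_\pm^*(z_0-A)v_\pm=a_\pm\nu e^{\pm i\vartheta/2},
$$

with $a_\pm>0$ and $|\nu|=1$. Put $\gamma=\vartheta/\pi\in(0,1)$ and fix an integer $M\ge1$.

*The eigenvectors.* The function $h(t)=((1+t)/(1-t))^\gamma$ belongs to the Hardy space $H^1$ of the unit disk, and $h(0)=1$. Its boundary values are

$$
h(e^{i\theta})=|\cot(\theta/2)|^\gamma e^{\pm i\vartheta/2},\qquad 0<\pm\theta<\pi .
$$

Define positive definite $M\times M$ matrices $G_\pm$ by

$$
(G_\pm)_{jl}=\frac1{2\pi}\int_{0<\pm\theta<\pi}|\cot(\theta/2)|^\gamma e^{-i(j-l)\theta}\,d\theta .
$$

The $(j,l)$ entry of $L=e^{i\vartheta/2}G_++e^{-i\vartheta/2}G_-$ is the Fourier coefficient $\hat h(j-l)$. Thus $L$ is lower triangular with unit diagonal. Set

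$$
Y=\begin{bmatrix}a_+^{-1/2}G_+^{1/2}\otimes v_+\\ a_-^{-1/2}G_-^{1/2}\otimes v_-\end{bmatrix},\qquad Z=I_{2M}\otimes(z_0-A),\qquad G=\frac{G_+}{a_+}+\frac{G_-}{a_-}.
$$

Then

$$
Y^*Y=G,\qquad Y^*Z^*ZY=\varepsilon^2G,\qquad Y^*ZY=\nu L .
$$

*The perturbation.* For $D=\operatorname{diag}(d_1,\dots,d_M)$ with $d_j>0$, let $X=ZY-\nu YD$ and $E=XG^{-1}Y^*$. The matrix $T=I_{2M}\otimes A+E$ satisfies

$$
TY=Y(z_0-\nu D).
$$

Moreover, $\|E\|\le\varepsilon$ provided $X^*X\preceq\varepsilon^2G$. Direct multiplication gives

$$
D^{-1/2}(\varepsilon^2G-X^*X)D^{-1/2}=D^{1/2}LD^{-1/2}+D^{-1/2}L^*D^{1/2}-D^{1/2}GD^{1/2}.
$$

Because $L$ is unit lower triangular, the right side tends to $2I$ as $d_1$ and the ratios $d_{j+1}/d_j$ tend to zero. So $\|E\|\le\varepsilon$ whenever these quantities are small enough.

*The polynomials.* By (4.1), the point $z_0-t\nu$ lies in $\sigma_\varepsilon(A)$ for small $t>0$. Let $\psi$ peak at $z_0$, and put $\xi_j=\psi(z_0-\nu d_j)$. Then $|\xi_j|<1$, and $\xi_j\to1$ as $d_j\to0$. Choosing $d_1,d_2,\dots$ successively small enough, we can ensure both $\|E\|\le\varepsilon$ and

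$$
\frac{(1-|\xi_j|^2)^{1/2}(1-|\xi_l|^2)^{1/2}}{|1-\xi_j\bar\xi_l|}\le\frac1{2M},\qquad j\ne l .
$$

The Pick matrix for the data $\xi_j\mapsto(-1)^j/2$ has entries $\big(1-(-1)^{j+l}/4\big)/(1-\xi_j\bar\xi_l)$. After a diagonal scaling, its diagonal entries are $3/4$ and its other entries have modulus at most $5/(8M)$. It is therefore positive definite. By Pick's theorem, some finite Blaschke product $\phi$ satisfies $\phi(\xi_j)=(-1)^j/2$.

The function $\phi\circ\psi$ is bounded by one on $\Omega$ and is a uniform limit of polynomials. Along those polynomials, $p(T)Y\to\frac12YJ$, where $J=\operatorname{diag}((-1)^j)$. Applying this to the vector $J\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$, gives

$$
K_{2M}\ge\frac{\|Y\mathbf 1\|}{2\,\|YJ\mathbf 1\|}. \tag{4.4}
$$

*The estimate.* Let $\Delta(\theta)=\sin^2(M\theta/2)/\sin^2(\theta/2)$. The constants below depend only on $a_\pm$ and $\gamma$. Since $\Delta$ is comparable to $M^2$ on $|\theta|\le1/M$,

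$$
\|Y\mathbf 1\|^2\ge c_2\int_{-\pi}^\pi|\cot(\theta/2)|^\gamma\Delta(\theta)\,d\theta\ge c_3M^{1+\gamma}.
$$

Multiplication by $J$ shifts $\theta$ by $\pi$. Since $\Delta(\theta)\le\min(M^2,\pi^2/\theta^2)$ and $\gamma<1$,

$$
\|YJ\mathbf 1\|^2\le C_2\int_{-\pi}^\pi|\tan(\theta/2)|^\gamma\Delta(\theta)\,d\theta\le C_3M^{1-\gamma}.
$$

By (4.4), $K_{2M}\ge c_4M^\gamma$. Monotonicity in $m$ completes the proof. ∎

### 4.3. The characterization.

*Proof of Theorem* 4.1(c). If (ii) fails, convexity shows that some $W(z)$ with $z\in\Gamma$ either contains zero or satisfies the hypothesis of part (b). Thus (i) implies (ii).

Assume (ii), and let $\nu(z)$ be the unit direction of the ray containing $W(z)$. Since the graph of $W$ over $\Gamma$ is compact, $\nu$ is continuous, and $|w|\ge c>0$ for all $w\in W(z)$ and $z\in\Gamma$.

Fix $z_0\in\Gamma$ and use coordinates $z=z_0+\nu(z_0)(x+iy)$. By (4.2), $s$ is strictly increasing in $x$ near $z_0$. In a small rectangle about $z_0$, the level set $\{s=\varepsilon\}$ is therefore a continuous graph $x=\varphi(y)$, with $s>\varepsilon$ exactly on its right. This right part is connected and meets $\mathcal D$, so it lies in $\mathcal D$. Hence the graph coincides with $\Gamma$ in the rectangle.

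If $z$ and $z+h$ lie on $\Gamma$, then (4.1), applied at both points, gives

$$
\mathrm{Re}(\bar h\,\nu(z))\ge-\frac{|h|^2}{2c},\qquad \mathrm{Re}(\bar h\,\nu(z+h))\le\frac{|h|^2}{2c}.
$$

By continuity of $\nu$, we conclude that $\mathrm{Re}(\bar h\,\nu(z))=o(|h|)$. Thus $\varphi$ is $C^1$ near zero, with normal $\nu$. So $\Gamma$ is a compact one-dimensional $C^1$ submanifold of the plane, which is (iii).

Finally, assume (iii). The set $\Gamma$ is semialgebraic, being the boundary of a component of $\{s>\varepsilon\}$. Its outward unit normal is then a continuous semialgebraic function on a compact set. By the Łojasiewicz inequality [5, sect. 2.6], such a function is Hölder continuous. Hence $\Gamma$ is $C^{1,\alpha}$ for some $\alpha>0$. The curves are not nested, since each borders $\mathcal D$, and so $\Omega$ is the disjoint union of the closed domains they bound. Theorem 3.2, applied to $I_m\otimes A$, gives $K_m\le C(\Omega)/\varepsilon$ for all $m$. ∎

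In particular, (i) holds whenever $\varepsilon$ is a simple singular value of $z-A$ and $\nabla s(z)\ne0$ at every point of $\Gamma_\varepsilon$.

## 5. An illustrative example.

Let $A=\operatorname{diag}(2,4)$. The matrices $I_m\otimes A$ are Hermitian with two eigenvalues, and their $\varepsilon$-pseudospectrum is the union of two disks of radius $\varepsilon$.

For $\varepsilon<1$ the closed disks are disjoint. Theorem 3.2 applies with $\beta=\varepsilon^2/(2-\varepsilon)^2<1$, so $K_m$ is bounded independently of $m$.

For $\varepsilon=1$ the disks touch at $z=3$, where $W(3)=[-1,1]$. Hence $K_1=\infty$. The perturbation responsible is

$$
E=\frac12\begin{bmatrix}1&1\\-1&-1\end{bmatrix},
$$

for which $A+E$ has a Jordan block at $3$. Scaling this $E$ shows that $K_1\to\infty$ as $\varepsilon\uparrow1$, although $L_\varepsilon/(2\pi\varepsilon)=2$ throughout. Thus $C(\Omega)$ in (3.1) cannot be replaced by a universal multiple of the boundary length.

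For $\varepsilon>1$ the circles cross at $z=3\pm i\sqrt{\varepsilon^2-1}$, where $W(z)$ is the segment joining $z-2$ and $z-4$. Every $K_m$ is finite, but

$$
K_m\ge c\,m^{(2/\pi)\arcsin(1/\varepsilon)} .
$$

Theorem 2.1 applies in all three regimes, provided $\varepsilon<2$. The GMRES bound is unaffected by the failure of the inequality for general polynomials.

## 6. Approximate deflation preconditioning.

The application in [22] concerns the preconditioner $M^{-1}=I-V_rV_r^*+V_rH_r^{-1}V_r^*$. It is built from an Arnoldi relation

$$
AV_r=V_rH_r+h_{r+1,r}v_{r+1}e_r^*
$$

with $H_r$ invertible and $h_{r+1,r}>0$. Multiplying out gives the right-preconditioned form of [22, eq. (4.8)]:

$$
AM^{-1}=A_0+h_{r+1,r}v_{r+1}e_r^*H_r^{-1}V_r^*,\qquad A_0=A(I-V_rV_r^*)+V_rV_r^*.
$$

Here $A_0$ is the result of exact deflation applied to the nearby matrix $A-h_{r+1,r}v_{r+1}e_r^*V_r^*$. The second term has norm $\varepsilon=h_{r+1,r}\|e_r^*H_r^{-1}\|$.

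Suppose the closed $\varepsilon$-pseudospectrum of $A_0$ neither contains nor surrounds the origin, and let $\eta$ be its convergence factor. Theorem 2.1 then bounds the preconditioned residuals by

$$
\frac{\|\rho_k\|}{\|b\|}\le\frac{\|A_0\|+\varepsilon}{\varepsilon\,(1-\varepsilon\|A_0^{-1}\|)}\,\eta^{k+1}.
$$

No auxiliary level $\delta$ has to be chosen. The separation hypothesis of [22, Thm. 4.4] is also absent, because we compare with exact deflation of a nearby matrix rather than of $A$ itself.

## 7. Conclusions.

The margin $\delta>\varepsilon$ in pseudospectral perturbation bounds can always be removed for GMRES. For general polynomials it can be removed, uniformly over direct sums of copies of $A$, exactly when the outer boundary of the pseudospectrum is $C^1$. Both upper bounds rest on the positivity of the block resolvent (2.3).

Two quantitative questions remain. At a corner, our bounds on $K_m$ are a power of $m$ from below and an exponential from above, and we have not determined whether the exponent $\vartheta/\pi$ is sharp. For smooth enclosures other than the configurations of disks in Theorem 3.2, we obtain $C(\Omega)$ by compactness; an explicit estimate would make Corollary 3.3 more useful in computations.

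## REFERENCES

[1] R. Alam and S. Bora, *On sensitivity of eigenvalues and eigendecompositions of matrices*, Linear Algebra Appl., 396 (2005), pp. 273–301.

[2] K. I. Babenko, *On conjugate functions*, Dokl. Akad. Nauk SSSR, 62 (1948), pp. 157–160.

[3] J.-B. Baillon and Ph. Clément, *Examples of unbounded imaginary powers of operators*, J. Funct. Anal., 100 (1991), pp. 419–434.

[4] J. Blechta, *Stability of linear GMRES convergence with respect to compact perturbations*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 436–447.

[5] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[6] A. K. Carr, E. de Sturler, and M. Embree, *Analysis of GMRES for low-rank and small-norm perturbations of the identity matrix*, arXiv:2210.12053, 2022.

[7] M. Crouzeix and A. Greenbaum, *Update to: Spectral sets: Numerical range and beyond*, arXiv:2609.22460, 2026.

[8] M. Crouzeix and C. Palencia, *The numerical range is a $(1+\sqrt2)$-spectral set*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 649–655.

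[9] B. Delyon and F. Delyon, *Generalization of von Neumann's spectral sets and integral representation of operators*, Bull. Soc. Math. France, 127 (1999), pp. 25–41.

[10] T. W. Gamelin, *Uniform Algebras*, Prentice-Hall, Englewood Cliffs, NJ, 1969.

[11] J. B. Garnett and D. E. Marshall, *Harmonic Measure*, Cambridge University Press, Cambridge, UK, 2005.

[12] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[13] S. Güttel and L. Nyman, *An Elman-type bound for flexible GMRES*, arXiv:2612.06045, 2026.

[14] D. Hinrichsen and A. J. Pritchard, *Stability radius for structured perturbations and the algebraic Riccati equation*, Systems Control Lett., 8 (1986), pp. 105–113.

[15] S. Jin, *The numerical range is a 2-spectral set*, preprint, preprints.org/manuscript/202607.1919, 2026.

[16] R. Kress, *Linear Integral Equations*, 3rd ed., Springer, New York, 2014.

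[17] E. Lorist and F. Schwenninger, *A solution to Crouzeix's conjecture*, arXiv:2608.03841, 2026.

[18] A. McIntosh, *On the comparability of $A^{1/2}$ and $A^{\ast 1/2}$*, Proc. Amer. Math. Soc., 32 (1972), pp. 430–434.

[19] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, Basel, 1993.

[20] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, UK, 1995.

[21] T. J. Rivlin and H. S. Shapiro, *A unified approach to certain problems of approximation and minimization*, J. Soc. Indust. Appl. Math., 9 (1961), pp. 670–699.

[22] J. A. Sifuentes, M. Embree, and R. B. Morgan, *GMRES convergence for perturbed coefficient matrices, with application to approximate deflation preconditioning*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1066–1088.

[23] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

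[24] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, Princeton, NJ, 2005.

[25] J. von Neumann, *Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes*, Math. Nachr., 4 (1951), pp. 258–281.
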